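# The Price of Giving Identical Patients Identical Itineraries in Tandem Systems

Claude

*Autonomous unpublished manuscript*

**Problem definition:** In the model of Liu, Wan and Wang (2024), each patient receives an appointment at each of $N$ stations, and announced waiting and idling cost less than their regular, unannounced counterparts. We ask whether personalized itineraries have any value when patients are statistically identical. **Methodology/results:** We compare the best *uniform* itinerary, which repeats one pattern at equal intervals, with the best periodic itinerary. The criterion is long-run average cost, with bounded service times and cost rates common to all patients and stations. For any positive rates that discount announced idling, uniformity is strictly suboptimal in some two-station clinic with independent service times. Next, suppose that announced waiting costs no more than announced idling and that appointment intervals are unrestricted. Then uniformity loses a factor of at most $O(N)$. If the two kinds of waiting cost the same, the worst-case factor is $\Theta(\sqrt N)$. If intervals are capped, it is unbounded already for two stations. The instances with large losses have service times correlated across stations and very costly regular idling. **Managerial implications:** Treating identical patients differently can convert regular idling into announced idling. Extra time between patients and between stages limits the advantage of doing so.

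*Key words:* healthcare operations management, patient scheduling, tandem systems, periodic schedules

## 1. Introduction

A visit itinerary tells a patient when each stage of a visit will begin. Liu, Wan and Wang (2024) show how to optimize such itineraries. Their model distinguishes the waiting and idling that an itinerary announces from the waiting and idling that come as a surprise, and it gives every patient a personalized set of times.

Personalization is plainly useful when patients differ, and near the start and end of a session. It is less clear that it does anything in a long stream of identical patients. A clinic would naturally book them at equal intervals, with the same gaps between stages. For a single station with linear costs, this is optimal in the long run. We ask whether it remains so for itineraries and, if not, how much it can lose. We call the loss factor the *price of uniformity*.

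We obtain three results, for i.i.d. patients with bounded service times and common, positive cost rates.

First, any discount on announced idling can make uniformity suboptimal (Proposition 1). In a simple two-station clinic, booking at intervals $2,4,2,4,\dots$ instead of $3,3,3,\dots$ leaves mean waiting and mean total idling unchanged, and it reduces regular idling.

Second, the price can be large (Proposition 2). It can be of order $\sqrt N$, and it is unbounded for $N=2$ when the booking interval is capped. These worst cases use correlated stages and extreme cost ratios.

Third, every periodic itinerary can be imitated by a uniform one with longer intervals and buffers (Proposition 3). When announced waiting costs no more than announced idling, this bounds the price by $O(N)$, regardless of the service distribution and the costs of surprises. When, in addition, the two kinds of waiting cost the same, the bound improves to $O(\sqrt N)$, which is tight.

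Section 2 reviews related work and Section 3 presents the model. Sections 4 and 5 give the lower and upper bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

One stream of work establishes the optimality of regular arrivals. Hajek (1983, 1985) proves results of this kind for single queues, and Altman, Gaujal and Hordijk (2000) treat stochastic event graphs, which include tandem lines. In appointment scheduling, Zhou et al. (2021) prove that constant job allowances are asymptotically optimal at a single station. Kuiper and Mandjes (2015) optimize entry times in tandem systems, including in steady state. The classical argument for regularity is convexity, and our Lemma 1 is an instance of it.

A second stream studies block schedules. Lipscomb, Liu and Kulkarni (2024) find that unpunctuality can make block booking optimal in a fluid model. Keşrit, Sriskandarajah and Stauffer (2025) design two-stage block templates for several known patient types. Our patients are punctual and indistinguishable at booking, and the irregularity comes from the cost structure.

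The closest work is Liu, Wan and Wang (2024). They show that their objective need not be submodular or L-convex, and they give exact algorithms and an additive guarantee for a linear approximation. Loss of convexity does not by itself show that uniform itineraries are suboptimal. To our knowledge, neither that failure nor its worst-case size has been studied. Our proofs use standard tools: rounding with a common random threshold, renewal arguments, the maximal ergodic inequality, and the first-passage conditioning behind Ottaviani's inequality.

## 3. The Model

Patients $k\in\mathbb Z$ visit stations $n=1,\dots,N$ in order. The service vectors $\delta_k=(\delta_k^1,\dots,\delta_k^N)$ are i.i.d., nonnegative and bounded. The components of one vector may be dependent. Let $\mu_n=\mathbb E\delta_k^n$ and $M_n=\sum_{l<n}\mu_l$.

An *itinerary* is a real array $a=(a_k^n)$, nondecreasing in both indices, with $a_{k+L}^n=a_k^n+L\tau$ for some period $L$ and some *spacing* $\tau>\max_n\mu_n$. The period may be arbitrarily long. The itinerary is *uniform* if $a_k^n=k\tau+b_n$ for some offsets $b_n$.

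The patient's arrival time $X$, the time $Y$ at which the provider becomes free, and the start time $s$ satisfy
$$X_k^n=s_k^{n-1}+\delta_k^{n-1},\qquad Y_k^n=s_{k-1}^n+\delta_{k-1}^n,\qquad s_k^n=\max\{a_k^n,X_k^n,Y_k^n\},$$
with $X_k^1=a_k^1$. We use the steady state, which is the increasing limit of systems started empty in the distant past (Loynes 1962). Its means are finite and equal the long-run averages from an empty start.

Unrolling the recursion gives the usual path representation. The time $s_k^n$ is the largest value of $a_j^m$ plus the total service along a path from $(j,m)$ to $(k,n)$. Each step of a path increases one index by one, and the last service is omitted.

The patient waits $w_k^n=s_k^n-X_k^n$, and the provider idles $I_k^n=s_k^n-Y_k^n$. The *regular* parts of these are
$$q_k^n=(Y_k^n-\max\{a_k^n,X_k^n\})^+,\qquad J_k^n=(X_k^n-\max\{a_k^n,Y_k^n\})^+.$$
The announced remainders are *leisure* waiting and *recoverable* idling.

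Write $\langle f\rangle$ for the average of $\mathbb Ef_k$ over a period, and let $W_k=\sum_nw_k^n$. Define
$$W=\langle W_k\rangle,\qquad Q=\sum_n\langle q^n\rangle,\qquad g_n=\langle I^n\rangle=\tau-\mu_n,\qquad J_n=\langle J^n\rangle,$$
and put $G=\sum_ng_n$ and $J=\sum_nJ_n$. Leisure and regular waiting cost $0<C_L\le C_W$ per unit of time. Recoverable and regular idling cost $0<C_R\le C_I$. The cost per patient is
$$\Gamma(a)=C_LW+(C_W-C_L)Q+C_RG+(C_I-C_R)J.$$

This is the long-run form of the objective of Liu, Wan and Wang (2024), without a session limit or overtime. The *price of uniformity* $\Pi$ is the least number $\Pi\ge1$ such that $\inf_{a\text{ uniform}}\Gamma(a)\le\Pi\inf_a\Gamma(a)$. Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.1. Structural Properties

The classical argument gives a benchmark.

**Lemma 1.** *We have $\Pi\le\max\{C_W/C_L,\ C_I/C_R\}$. If $N=1$, then $\Pi=1$.*

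Thus personalization can help identical patients only when there are several stations and some announced time is discounted.

## 4. Gains from Personalization

### 4.1. Independent Service Times

Let $N=2$. The first service takes 4 slots with probability $p\in(0,1)$ and 2 slots otherwise. The second takes 1 slot. Consider a uniform itinerary with rational spacing, $b_1=0$ and $b_2=b\ge2$. Let $Z$ be its waiting time at station 1, and let $\zeta=(Z-b+2)^+$.

**Proposition 1.**

1. *Draw a single $U$ uniformly from $[0,1)$, and replace every appointment $t$ by $2\lfloor t/2+U\rfloor$. On average over $U$, this leaves $W$, $Q$ and $G$ unchanged and lowers $J$ by $\mathbb E[\min\{1,\zeta\}-\min\{1,\zeta/2\}]$.*
2. *For any cost rates with $C_R<C_I$, we have $\Pi>1$ for all sufficiently small $p$.*

For example, take $\tau=3$, $b=2$ and $p<1/2$, so that the uniform itinerary is already integral. Then $\Pr(Z\ge j)=r^j$ for integers $j\ge0$, where $r=p/(1-p)$. Rounding produces the intervals $2,4,2,4,\dots$ and reduces $J$ from $2p+r$ to $2p+r(1+r)/2$. At $p=0.1$, this is a reduction of about 16%.

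The reason is that the regular idling caused by inherited lateness saturates. A patient who starts two slots late causes no more of it than one who starts one slot late. It therefore pays to concentrate the same mean lateness on fewer patients.

### 4.2. Large Gains

A second mechanism is stronger. Delaying one appointment lets a provider fall behind the upstream station, and this lag protects her from regular idling for many subsequent patients. The lag may persist during the rare episodes in which it is needed, yet disappear quickly otherwise. A periodic itinerary then buys the protection by delaying a few patients, whereas a uniform itinerary must delay all of them.

**Proposition 2.** *Let $N\ge2$, and let $h\ge64$ be an integer. There is an instance with two equally likely service vectors, $C_W=C_L=C_R=1$ and $C_I=2^{h^3/4}$, in which:*

1. *an itinerary with spacing $h$ and period $h^2$ costs at most $15$;*
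2. *every uniform itinerary with spacing at most $h+1/(4h)$ costs at least $h/16$;*
3. *every uniform itinerary with larger spacing costs at least $(N-2)/(4h)$.*

For large $N$, choosing $h=\lfloor2\sqrt{N-2}\rfloor$ gives $\Pi\ge h/240$. If instead the spacing is capped at $h$, as it would be by a fixed session length, the same ratio occurs with two stations and arbitrarily large $h$. The large value of $C_I$ acts as a reliability requirement on the last provider.

## 5. Performance Guarantee for Uniform Itineraries

We now show that a uniform itinerary with extra slack can imitate any itinerary. Primes denote its performance measures.

**Proposition 3.** *For every instance, every itinerary and every $\lambda\in[1,\sqrt N]$, there is a uniform itinerary with*
$$W'\le C\frac N\lambda(W+G),\qquad G'\le C\frac N\lambda G,\qquad J_n'\le C\lambda J_n\quad\text{for all }n.$$
*For $\lambda=1$, it also satisfies $Q'\le2NQ$.*

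The bound on $J_n'$ has no additive term. This is essential, because $J_n$ may be exponentially small while $C_I$ is exponentially large.

**Corollary 1.** *If $C_L\le C_R$, then*
$$\Pi\le C\min\Big\{N,\ \frac{C_W}{C_L}\sqrt N\Big\}.$$
*Over all $N$-station instances with $C_W=C_L\le C_R$, the supremum of $\Pi$ is $\Theta(\sqrt N)$.*

Two lemmas drive the proof. Fix an itinerary, and put $d_n=\langle w^n\rangle+g_n$ and $d=W+G$. For a set $S$ of stations, $d(S)$ and $g(S)$ denote the corresponding sums over $S$. We stretch the spacing to $\tau'=\tau+x$, where $x>0$.

Say that patient $j$ is *$\beta$-covered at station $n$* if
$$a_k^n\le Y_j^n+\beta+(k-j)\tau'\qquad\text{for all }k\ge j.$$
Call $\beta\ge0$ a *margin* for station $n$ if this event has probability at least $1/2$ on average over a period. The first lemma says that stretched appointments often dominate the original ones.

**Lemma 2.**

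1. *If $x\ge16g_n$, then $16g_n$ is a margin for station $n$.*
2. *If $x\ge96\min_mg_m$, then $52d+32dg_n/x$ is a margin for station $n$.*

For $S=\{n_0,\dots,n\}$ with $n_0<n$, consider the *auxiliary line* consisting of these stations alone. Its appointments are $k\tau'+M_m$ at stations $m<n$ and $k\tau'+M_n+B$ at station $n$. Let $J(S,B)$ be the mean regular idling of its last provider.

**Lemma 3.** *Suppose that $x\le96d$ and $d(S)\le D\le d$. If $B\ge\beta+16D$ for a margin $\beta$ of station $n$, then*
$$J(S,B)\le C\,\frac dD\Big(1+\frac{g(S)}x\Big)J_n.$$

The proof splits the regular idling of the auxiliary line into episodes. It then shows that episodes at least as costly occur, without overlap, under the original itinerary. We apply the lemma twice for each provider. Nearby stations are handled with a small buffer, and distant stations with the sum of the intervening buffers. Using both scales gives $\sqrt N$ in place of $N$.

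## 6. Concluding Remarks

Personalized itineraries can have value even when the patients are identical. When the two kinds of waiting cost the same, and no more than recoverable idling, that value is a factor of $\Theta(\sqrt N)$ in the worst case. Under a cap on the spacing, it has no bound in terms of $N$.

Our results concern long-run averages of periodic itineraries, and we have not optimized the constants. Two questions remain open. When $C_L\le C_R$ but $C_W/C_L$ is unrestricted, our bounds leave a gap between $\sqrt N$ and $N$. We also do not know whether independence across stations keeps the price bounded by a constant.

## Appendix: Proofs of Analytical Results

Let $\mathcal F_k$ be generated by the service vectors of patients before $k$. Then $Y_k^n$ is $\mathcal F_k$-measurable, and $\delta_k$ is independent of $\mathcal F_k$. The *frequency* of a sequence of events is its average probability over a period.

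We use two standard inequalities.

- *Kingman (1962).* A random walk from zero whose i.i.d. steps have mean $-m<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2m)$.
- *Maximal ergodic inequality.* Let $f$ be a nonnegative periodic sequence with mean $\bar f$, and let $c>1$. At least a fraction $1-1/c$ of the indices $j$ satisfy $\sum_{i=j}^kf_i\le c\bar f\,(k-j+1)$ for all $k\ge j$.

### A. Benchmark and Lower Bounds

**Proof of Lemma 1.** The average $\bar a_k^n=L^{-1}\sum_{i=0}^{L-1}(a_{k+i}^n-i\tau)$ is uniform and has the same $G$ as $a$. The path representation makes $W=\langle s^N-a^1\rangle-M_N$ convex in the itinerary, and all the shifted itineraries have the same $W$. Hence $W(\bar a)\le W(a)$.

It follows that $\Gamma(\bar a)\le C_WW(a)+C_IG(a)$, whereas $\Gamma(a)\ge C_LW(a)+C_RG(a)$. For $N=1$, we have $Q=W$ and $J=0$, so $\Gamma(\bar a)\le\Gamma(a)$. □

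**Proof of Proposition 1.**

1. The map $\phi(t)=2\lfloor t/2+U\rfloor$ is nondecreasing, commutes with adding even integers, and satisfies $\mathbb E_U\phi(t)=t$. The rounded itinerary is periodic because $\tau$ is rational. Since $\delta_k^1$ is even, rounding replaces $s_k^1$ and $X_k^2$ by their images under $\phi$.

Under either itinerary, both $a_k^2$ and $X_k^2$ increase by at least 2 per patient. Thus station 2 has no regular waiting, and $s_k^2=\max\{a_k^2,X_k^2\}$ is also replaced by its image. So $W$, $Q$ and $G$ are unchanged on average.

Put $y_k=\max\{a_k^2,s_{k-1}^2+2\}$, which is likewise replaced by its image. Under either itinerary,
$$J_k^2=s_k^2-\max\{a_k^2,s_{k-1}^2+1\}=(s_k^2-y_k)+\min\{1,\,y_k-a_k^2\}.$$
The first term keeps its mean. Before rounding, $y_k-a_k^2=(X_{k-1}^2+2-a_k^2)^+=\zeta$. After rounding, this difference has mean $\zeta$ over $U$ and is supported on the even integers adjacent to $\zeta$. The second term therefore has mean $\min\{1,\zeta/2\}$.

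2. Translate so that $b_1=0$. We may assume $b\ge2$, since raising $b$ to 2 changes no start time and does not increase the cost.

The uniform cost is continuous on $\{\tau>2+2p,\ b\ge2\}$. It tends to infinity as $\tau\downarrow2+2p$, as $\tau\to\infty$, or as $b\to\infty$, so it has a minimizer. As $p\to0$, the cost at $(\tau,b)=(3,2)$ tends to $3C_R$, whereas $\tau\ge4$ costs at least $(5-2p)C_R$. Hence the minimizer has $\tau<4$ for small $p$.

From $Z=0$, a run of long services raises $Z$ in steps of $4-\tau\in(0,2)$. Thus $\Pr(0<\zeta<2)>0$, and the saving in part 1 is positive at the minimizer. The saving is also continuous in $\tau$. Rounding a sufficiently close rational spacing therefore beats the best uniform itinerary for some value of $U$. □

**Proof of Proposition 2.** Put $\theta=1/(4h)$ and $\eta=h^{-2}$. Let $\xi_k$ equal $\theta$ or $-1$ with equal probability, and set
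$$\delta_k^n=h-1/N\quad(n\le N-2),\qquad\delta_k^{N-1}=h+\xi_k+\eta,\qquad\delta_k^N=h+\xi_k.$$
Let $r_k=a_k^1+(N-2)(h-1/N)$ be the earliest possible arrival at station $N-1$. Then $W_k=s_k^N-r_k-\delta_k^{N-1}$.

1. Use $a_k^n=kh+(n-1)(h-1/N)$ for $n<N$, and $a_k^N=r_k+h+\alpha_k$. Here $\alpha_k=h$ if $h^2$ divides $k$, and $\alpha_k=2$ otherwise. We have $G\le2$, and only provider $N$ has regular idling.

The waiting time $Z_k$ at station $N-1$ satisfies $Z_{k+1}=(Z_k+\xi_k+\eta)^+$. It is at most
$$Z_k^*=\sup_{j\le k}\sum_{i=j}^{k-1}(\xi_i+\tfrac14),$$
and Kingman's inequality gives $\mathbb EZ_k^*\le1$.

Consider the paths that determine $s_k^N-r_k-h$. A path from an appointment at an earlier station contributes at most $Z_k^*+1$. A path from $(j,N)$ contributes $\alpha_j+\sum_{i=j}^{k-1}\xi_i\le Z_k^*+\alpha_j-(k-j)/4$. With $t_k=k\bmod h^2$, it follows that
$$W_k\le Z_k^*+3+(h-t_k/4)^+.$$
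The last term averages at most 3, so $W\le7$.

Next put $D_k=\max\{a_k^N,Y_k^N\}-r_k-h-Z_k$. Then $J_k^N=(\xi_k+\eta-D_k)^+$ and $D_k\ge\alpha_k-Z_k$. If $Z_k>0$, the recursions also give $D_k\ge D_{k-1}-\eta$ and $D_k\ge\xi_{k-1}$. In particular, $J_k^N\le2$, and $J_k^N>0$ requires $D_k<1$.

Suppose $J_k^N>0$. Let $j\le k$ be the last index with $Z_j=0$, and put $\ell=k-j$. Since $1>D_k\ge2-\ell\eta$, we have $\ell>h^2$. Some $i\in[j,j+h^2)$ has $\alpha_i=h$, and $Z_i\le h^2(\theta+\eta)=h/4+1$. Hence
$$1>D_k\ge3h/4-1-\ell\eta,$$
which forces $\ell>h^3/2$. Moreover, $\sum_{i=j}^{k-1}(\xi_i+\eta)=Z_k>0$. Since $\mathbb Ee^{4(\xi+\eta)}\le2/3$, a union bound gives
$$J\le2\sum_{\ell>h^3/2}(2/3)^\ell\le6\cdot2^{-h^3/4}.$$
The cost is at most $W+G+C_IJ\le15$.

2. Consider a uniform itinerary with $\tau\le h+\theta$. We may assume $W<h/16$. By Markov's inequality, the $\mathcal F_k$-measurable event
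$$\max\{a_k^N,Y_k^N\}\le r_k+h+1+h/8$$
has probability at least $1/2$.

Let $\ell=\lceil h^3/8\rceil+2h^2\le h^3/6$. Independently of that event, patients $k,\dots,k+\ell-1$ all have $\xi=\theta$ with probability $2^{-\ell}$. The last of them then reaches station $N$ no earlier than $r_k+\ell(h+\theta+\eta)$.

Between time $\max\{a_k^N,Y_k^N\}$ and that patient's start, provider $N$ works for $(\ell-1)(h+\theta)$. On the two events, she therefore idles for at least $\ell\eta-1-h/8\ge1$. All this idling is regular, because each of these services lasts at least $\tau$. Thus $\ell J\ge2^{-\ell-1}$, and
$$\Gamma\ge C_IJ\ge2^{h^3/12-1}/h^3\ge h.$$

3. If $\tau>h+\theta$, each of the first $N-2$ providers idles more than $\theta$ per patient. □

### B. Auxiliary Results

**Lemma B.1.** *A provider who is free at time $y$ serves patients $j,\dots,k$ with appointments $a_i$, arrivals $X_i$ and services $\delta_i$. Put $\sigma_i=\sum_{j\le l<i}\delta_l$. Her total regular idling is the Lebesgue measure of*
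$$\Big\{t:\ \max\big\{y,\max_{j\le l\le i}(a_l-\sigma_l)\big\}<t\le X_i-\sigma_i\ \text{ for some }i\in[j,k]\Big\}.$$
*Consequently:*

1. *It is nondecreasing in the arrivals, and nonincreasing in $y$ and the appointments.*
2. *Suppose each $X_i$ is at most the maximum of several arrival streams, each defined on an interval of patients. Then it is at most the sum of the regular idling caused by the separate streams, each with the provider initially free from time $-\infty$.*

**Proof.** The quantity $s_i-\sigma_i$ is the maximum of $y$ and all $a_l-\sigma_l$ and $X_l-\sigma_l$ with $l\le i$. Hence the regular idling before patient $i$ measures those $t$ in the displayed set for which $i$ is the first index with $t\le X_i-\sigma_i$. These subsets partition the set. Both consequences follow by set inclusion. □

For the next lemma, define
$$P_k^m=\sum_{l<m}\delta_k^l,\qquad y_k^m=Y_k^m-M_m,\qquad\Delta_k=\max_m|y_k^m-a_k^1|.$$
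For an interval $S$ of stations, let $\Delta_k^S=\max_{m\in S}y_k^m-\min_{m\in S}y_k^m$.

**Lemma B.2.** *We have $\langle\Delta\rangle\le d$, $\langle\Delta^S\rangle\le d(S)$, and $\mathbb E\max_m|P_k^m-M_m|\le2d$.*

**Proof.** We have the identity
$$Y_k^m-P_k^m-a_k^1=\sum_{l\le m}w_k^l-I_k^m.$$
Its largest absolute value is at most $W_k+\sum_mI_k^m$. Its range over $S$ is at most $\sum_{m\in S}(w_k^m+I_k^m)$. Since $\mathbb E[P_k^m\mid\mathcal F_k]=M_m$, conditional Jensen gives the first two claims. The triangle inequality then gives the third. □

For $\ell\ge1$ and $m\le n$, let $\Lambda_{k,\ell}(m,n)$ be the largest total service on a path from $(k-\ell,m)$ to $(k-1,n)$, with both ends included. Thus $Y_k^n\ge Y_{k-\ell}^m+\Lambda_{k,\ell}(m,n)$.

**Lemma B.3.** *Let $c_k^m$ and $t_k^m$ be deterministic arrays with the period and spacing of $a$, and suppose $\Pr(Y_k^m\ge c_k^m)\ge1/2$ for all $k,m$. Put $\bar c^m=\langle c_k^m-k\tau\rangle$, and define $\bar t^m$ likewise. For any set $\mathcal N$ of stations,*
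$$\mathbb E\sup_{\ell\ge1,\ n\in\mathcal N,\ m\le n}\big(\Lambda_{0,\ell}(m,n)-\ell\tau+\bar c^m-\bar t^n\big)^+\le2\Big\langle\max_{n\in\mathcal N}(Y_k^n-t_k^n)^+\Big\rangle.$$
*In particular, $A_\ell=\max_{m\le n}\{\Lambda_{0,\ell}(m,n)-\ell\tau+M_m-M_n\}$ satisfies*
$$\mathbb E\sup_{\ell\ge1}A_\ell^+\le4d.\tag{1}$$

**Proof.** Fix $k$ and $z>0$. Select the lexicographically first triple $(\ell,m,n)$, if there is one, with
$$\Lambda_{k,\ell}(m,n)+c_{k-\ell}^m-t_k^n>z.$$
The event that a given triple is selected depends only on patients $k-\ell,\dots,k-1$. It is therefore independent of $Y_{k-\ell}^m$. Given the selection, $Y_k^n-t_k^n>z$ with probability at least $1/2$. Integrating over $z$ yields
$$\mathbb E\sup\big(\Lambda_{k,\ell}(m,n)+c_{k-\ell}^m-t_k^n\big)^+\le2\,\mathbb E\max_{n\in\mathcal N}(Y_k^n-t_k^n)^+.$$

The joint law of the $\Lambda$'s does not depend on $k$, and the left side is convex in the array $(c_{k-\ell}^m-t_k^n)$. Averaging over a period proves the first claim.

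For (1), take all stations, $t_k^m=a_k^1+M_m$ and $c_k^m=t_k^m-2\mathbb E\Delta_k$. The hypothesis holds by Markov's inequality. We obtain $\mathbb E\sup_\ell(A_\ell-2\langle\Delta\rangle)^+\le2\langle\Delta\rangle$, and Lemma B.2 completes the proof. □

### C. Upper Bounds

**Proof of Lemma 2.**

1. Apply the maximal inequality to $\mathbb EI_i^n$ with $c=4$, and fix one of the resulting indices $j$. Let $k=j+u$ maximize $a_k^n-(k-j)\tau'$ over $k\ge j$. This index exists because $\tau'>\tau$, and it is deterministic. We have
$$a_k^n\le\mathbb E[s_k^n\mid\mathcal F_j]=Y_j^n+u\mu_n+\mathbb E\Big[\sum_{i=j}^kI_i^n\,\Big|\,\mathcal F_j\Big].$$
By Markov's inequality, the last term is at most $16g_n(u+1)$ with probability at least $3/4$. Since $\tau'-\mu_n\ge16g_n$, patient $j$ is then $16g_n$-covered. The frequency is at least $9/16$.

2. Let $*$ be a station minimizing $g_m$. Put $\omega_k=\mathbb EW_k$ and $z_k^m=\mathbb Es_k^m-M_m-k\tau$. Then
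$$0\le z_k^m-(a_k^1-k\tau)\le\omega_k,\qquad z_{k+1}^m-z_k^m=\mathbb EI_{k+1}^m-g_m.$$
Apply the maximal inequality with $c=16$ to both $\omega_i$ and $\mathbb EI_i^*$. At least $7/8$ of the indices $j$ satisfy both conclusions. Fix such a $j$.

For $k=j+u$ with $u\ge1$, let $v=\lfloor u\min\{1,x/(2g_n)\}\rfloor$. Some $i\in[k,k+v]$ has
$$\omega_i\le16W\,\frac{u+v+1}{v+1}\le32W(1+g_n/x).$$
Using $g_nv\le xu/2$, $i-j+1\le3u$ and $48g_*\le x/2$, we obtain
$$z_k^n\le z_i^n+\frac{xu}2\le z_i^*+\omega_i+\frac{xu}2\le z_j^*+\omega_i+xu\le a_j^1-j\tau+16W+\omega_i+xu.$$
Therefore
$$a_k^n\le\mathbb Es_k^n\le a_j^1+M_n+48W+32Wg_n/x+u\tau'.$$
This also holds for $u=0$, because $\omega_j\le16W$.

By Lemma B.2, $Y_j^n\ge a_j^1+M_n-4d$ with frequency at least $3/4$. The claimed covering thus has frequency at least $5/8$. □

**Proof of Lemma 3.** Put $H=12D$. A *copy launched at $j$* is a system of stations $n_0,\dots,n-1$ that serves patients $j,j+1,\dots$ using their actual service times. It has no appointments, and all patients are present at its first station from the outset. Provider $m$ first becomes free at time $j\tau'+M_m+H$.

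In the copy launched at 0, let $F_k^m$ be the time at which provider $m$ is free for patient $k$, minus $k\tau'+M_m$. Define the stopping times
$$T=\min\{k:\min_mF_k^m\le0\},\qquad T'=\min\{k:\max_mF_k^m\le0\}.$$
Then $1\le T\le T'$. The copy is *alive* for patients $0,\dots,T'-1$.

Feed the departures of these patients to an initially free provider $n$ with appointments $k\tau'+M_n+B$. Let $R$ be her total regular idling. For a copy launched at $j$, the corresponding triple has the law of $(T,T',R)$ and is independent of $\mathcal F_j$.

*Step 1: The two lifetimes.* Take $\ell=\lceil8d/x\rceil$. Over each block of $\ell$ patients, $\max_mF^m$ rises by at most $A^+-x\ell$, where the variables $A$ are independent and distributed as $A_\ell$. These increments are at least $-x\ell$. By (1), their mean is at most $-x\ell/2$. Wald's identity bounds the expected number of blocks needed to reach zero by $2(H+x\ell)/(x\ell)$. Hence
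$$\mathbb ET'\le2H/x+2\ell\le232d/x.\tag{2}$$

For the other direction, let $V_k$ be the vector of cumulative service times of patients $0,\dots,k-1$ at stations $n_0,\dots,n-1$. Let $\|\cdot\|$ be the seminorm given by the largest coordinate minus the smallest. In the original system,
$$\sum_{i=j}^{j+\ell-1}\delta_i^m=y_{j+\ell}^m-y_j^m-\sum_{i=j}^{j+\ell-1}I_i^m.$$
Averaging over $j$ and using Lemma B.2 gives $\mathbb E\|V_\ell\|\le2d(S)+\ell g(S)$ for every $\ell$.

Now choose $\ell=\lceil d(S)/g(S)\rceil\le2d(S)/g(S)$, and let $\bar T=\ell\lceil T/\ell\rceil$. The vector of mean service times has seminorm at most $g(S)$. Conditional Jensen at time $T$, followed by Wald's identity for blocks, gives
$$\mathbb E\|V_T\|\le\mathbb E\|V_{\bar T}\|+\ell g(S)\le\Big(\frac{\mathbb ET}\ell+1\Big)\mathbb E\|V_\ell\|+\ell g(S)\le3g(S)\,\mathbb ET+6d(S).$$

Since $F_k^m\ge H+V_k^m-k\tau'$ and some $F_T^m\le0$, we have $H+V_T^{n_0}-T\tau'\le\|V_T\|$. Taking expectations yields
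$$\mathbb ET\ge\frac{H-6d(S)}{x+4g(S)}\ge\frac{6D}{x+4g(S)}.\tag{3}$$

*Step 2: The auxiliary line.* Start the auxiliary line empty at patient 0. Launch a copy at 0, and launch a new one whenever the latest copy reaches its time $T$. The launch times form a renewal process. For every patient, the latest copy's providers become free after the auxiliary line's appointments at stations $n_0,\dots,n-1$.

We claim that each start time at these stations is at most the largest corresponding start time among the living copies. This follows by induction on patients. The recursion for one patient commutes with maxima, and the latest copy dominates the appointments. A copy that has just died has free times no later than those appointments, so it too is dominated by the latest copy.

By Lemma B.1(2), the regular idling over the first $K$ patients is at most the sum of $R$ over the copies launched before $K$. Wald's identity and the elementary renewal theorem give
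$$J(S,B)\le\mathbb ER/\mathbb ET.\tag{4}$$

*Step 3: The original line.* Call $j$ *good* if it is $\beta$-covered at station $n$ and $\Delta_j^S\le4D$. This event belongs to $\mathcal F_j$. By Lemma B.2, it has frequency at least $1/4$.

At a good $j$, shift the copy launched at $j$, together with its appointments at station $n$, by $y_j^n-16D-j\tau'$. Its provider $m$ then becomes free at $y_j^n-4D+M_m\le Y_j^m$. Its arrivals at station $n$ are therefore no later than those in the original system. Its appointments there become
$$Y_j^n+(k-j)\tau'+B-16D\ge\max\{Y_j^n,a_k^n\}.$$
By Lemma B.1(1), the original provider $n$ has regular idling at least $R$ during the life of this copy.

Launch a copy at the first good $j\ge0$. After each copy dies, launch another at the next good patient. Their lives are disjoint and cover all good patients from 0 onward. If $\nu_K$ copies are launched before $K$, then
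$$\mathbb E\nu_K\cdot\mathbb ET'\ge K/4-O(1).$$
For fixed $u$, the expected regular idling over the first $K+u$ patients is at least $\mathbb E\nu_K\cdot\mathbb E[R\,\mathbf 1\{T'\le u\}]$. Letting $K\to\infty$ and then $u\to\infty$ gives
$$J_n\ge\mathbb ER/(4\,\mathbb ET').\tag{5}$$

By (4) and (5), $J(S,B)\le4J_n\,\mathbb ET'/\mathbb ET$. Now apply (2) and (3). □

**Proof of Proposition 3.** Set
$$x=\frac{96G}\lambda,\qquad\kappa_m=\frac{d_m}d+\frac{g_m}G+\frac1{\lambda^2},\qquad B_m=100\lambda d\,(\kappa_{m-1}+\kappa_m)\quad(2\le m\le N).$$
Use the uniform itinerary
$$a_k'^{\,n}=k\tau'+M_n+\sum_{m=2}^nB_m.$$
Its total buffer $B_\Sigma=\sum_mB_m$ is at most $200\lambda d(2+N/\lambda^2)\le600dN/\lambda$. Also, $96\min_mg_m\le x\le96d$.

1. *Total idling and waiting.* We have $G'=G+Nx\le97(N/\lambda)G$. The path representation gives $Y_0'^{\,n}\le M_n+B_\Sigma+\sup_\ell A_\ell^+$. Hence
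$$W_0'=\max_n\big(\max\{a_0'^{\,n},Y_0'^{\,n}\}-P_0^n\big)\le B_\Sigma+\sup_\ell A_\ell^++\max_n(M_n-P_0^n).$$
By (1) and Lemma B.2, $W'\le B_\Sigma+6d$.

2. *Regular idling.* Provider 1 has none, so fix $n\ge2$. Let $n_0\le n$ be the least index with $\kappa_{n_0}+\dots+\kappa_n\le1/\lambda$, and put $n_0=n$ if there is no such index.

The arrivals at station $n$ are the maximum of two streams. The *near* stream comes from paths starting at stations $n_0,\dots,n-1$. The *far* stream comes from paths starting before station $n_0$. By Lemma B.1, it suffices to bound the regular idling that each causes.

Suppose $n_0<n$, and let $S=\{n_0,\dots,n\}$. Raise the cumulative buffers of the near stations to that of station $n-1$. This shows that the near stream causes at most $J(S,B_n)$. Here $d(S)\le d/\lambda$ and $g(S)\le G/\lambda=x/96$. Lemma 2(1) gives a margin of at most $16d/\lambda$, whereas $B_n\ge100d/\lambda$. Lemma 3 with $D=d/\lambda$ bounds the contribution by $C\lambda J_n$.

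Suppose $n_0>1$. The far stream is dominated by the arrivals in a line with appointments at all stations $1,\dots,n-1$, each using the cumulative buffer of station $n_0-1$. It thus causes at most $J(\{1,\dots,n\},B^*)$, where
$$B^*=\sum_{m=n_0}^nB_m\ge100\lambda d\sum_{m=n_0-1}^n\kappa_m\ge100d\max\{1,\lambda\kappa_n\}.$$
Since $g_n/x\le\lambda\kappa_n/96$, Lemma 2(2) gives a margin $\beta$ with $\beta+16d\le B^*$. Lemma 3 with $D=d$ bounds this contribution by $C(1+G/x)J_n\le C\lambda J_n$.

3. *Regular waiting when $\lambda=1$.* In the original system, let
$$\rho_k^n=\max_{m\le n}(a_k^m+P_k^n-P_k^m)$$
be the time at which patient $k$ would start at station $n$ if no other patients were present. Put $t_k^n=\mathbb E\rho_k^n$. Induction on stations gives
$$0\le s_k^n-\rho_k^n\le\sum_{m\le n}q_k^m.$$
Since $\rho_k^n$ is independent of $\mathcal F_k$, conditional Jensen yields
$$\big\langle(Y_k^n-t_k^n)^+\big\rangle\le Q,\qquad\mathbb E(t_k^n-Y_k^n)^+\le\mathbb EI_k^n.$$
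By Markov's inequality, Lemma B.3 applies with $c_k^m=t_k^m-2\mathbb EI_k^m$, for which $\bar c^m=\bar t^m-2g_m$.

For $m<n$, the bounds $a_k^1+P_k^n\le\rho_k^n\le s_k^n$ give
$$\bar t^n-\bar t^m\le M_n-M_m+W\le a_0'^{\,n}-a_0'^{\,m}.$$
The outer inequality is trivial for $m=n$. Moreover, $x\ge2g_m$ for every $m$. Therefore
$$Y_0'^{\,n}-a_0'^{\,n}\le\sup_{\ell\ge1,\ m\le n}\big(\Lambda_{0,\ell}(m,n)-\ell\tau+\bar c^m-\bar t^n\big).$$
Lemma B.3 with $\mathcal N=\{n\}$ gives $\mathbb E(Y_0'^{\,n}-a_0'^{\,n})^+\le2Q$. This bounds the regular waiting at station $n$, and summing over stations gives $Q'\le2NQ$. □

**Proof of Corollary 1.** Since $C_L\le C_R$, we have $C_L(W+G)\le\Gamma(a)$. Proposition 3 with $\lambda=1$ then bounds each of the four terms of $\Gamma(a')$ by $CN\,\Gamma(a)$.

With $\lambda=\sqrt N$, use $Q'\le W'$ to obtain
$$\Gamma(a')\le C_WW'+C_RG'+(C_I-C_R)J'\le C\,\frac{C_W}{C_L}\sqrt N\;\Gamma(a).$$

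For the matching lower bound, apply Proposition 2 with $h=\lfloor2\sqrt{N-2}\rfloor$ when $N\ge1026$. Then $(N-2)/(4h)\ge h/16$, so $\Pi\ge h/240$. For smaller $N$, use $\Pi\ge1$. □
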